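# Memoryless Sequences for Semicontinuous Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence is memoryless for a loss when no continuous function of finitely many past entries predicts it better, on average, than a constant. Frongillo and Nobel showed that, for convex and continuously differentiable losses, a bounded sequence is memoryless exactly when the constant is conditionally optimal in each of its weak limits. We determine which losses satisfy this equivalence, among all locally bounded Borel losses that are lower semicontinuous in the prediction. The criterion concerns a single round of prediction, and every continuous loss meets it. It follows from upper and lower bounds on the amount by which the constant can be beaten, both of which are attained for every stationary limit process. When the criterion fails, weak limits do not determine memorylessness, and we describe finer limits that do. Throughout, boundedness is relaxed to tightness and uniform integrability. We apply the results to prediction markets with fees.

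**Keywords:** individual sequences, property elicitation, weak convergence, prediction markets.

## 1. Introduction

A fixed sequence has no distribution, but it can still be hard to predict. Nobel (2004) made this a definition of randomness. He called a sequence *memoryless* if continuous rules with a finite window cannot improve on a constant prediction under squared loss, and showed that the weak limits of such sequences are, after centering, martingale differences.

Frongillo and Nobel (2020, Theorem 9) extended this result to convex, continuously differentiable losses. If such a loss elicits the property $\Gamma$, then a bounded sequence in $\mathbb R^d$ is memoryless for the constant $c$ if and only if

$$c\in\Gamma(Y_{k+1}\mid Y_1^k)\ \text{ wp1, for every } k\ge1 \text{ and every weak limit } (Y_1,\dots,Y_{k+1}). \tag{E}$$

Their proof rests on an orthogonality relation for gradients. They also treat convex losses whose kinks are avoided by the weak limits, and losses that become convex and smooth after reparametrization. Since neither side of the equivalence mentions convexity or derivatives, one may ask exactly when it is true.

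We answer this question for losses that are lower semicontinuous in the prediction and merely measurable in the outcome. We attach to the loss a lower and an upper one-round regret. Evaluated at the conditional laws of the weak limits, these bound the largest average improvement over $c$, and both bounds are sharp for every stationary process (Theorem 7). It follows that (E) characterizes memorylessness if and only if the two regrets vanish on the same distributions (Theorem 8).

For continuous losses the two regrets coincide. We then obtain the equivalence, together with an exact formula for the improvement, without convexity, differentiability, or boundedness of the sequence (Corollary 9). For the remaining losses we obtain an exact formula in terms of refined limits (Theorem 10).

In place of orthogonality we use a stability lemma. It says that vanishing adjustments of a predictor, even if chosen in hindsight, can be matched by a single continuous predictor with a longer window.

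### 1.1. Related Work

The closest results we know of are those of Nobel (2004) and Frongillo and Nobel (2020). On finite alphabets, where continuity plays no role, the analysis of Markov predictors through empirical conditional distributions is classical (Merhav and Feder, 1993). For stationary ergodic processes, Algoet (1994) identified the optimal long-run loss with the conditional Bayes risk. Vovk (2006) competes with discontinuous prediction rules; in our setting the rules are continuous and the loss need not be.

Several of our tools are borrowed. Replacing measurable decision rules by continuous ones through Lusin's theorem is standard in stochastic control (Yüksel and Linder, 2012, Theorem 3.2). That device suffices for continuous losses, and the new arguments here concern discontinuous ones. Lemma 4 uses the covering argument of Wald (1949). The stability lemma is proved by a form of the classical gliding hump method. Approximating stationary laws by periodic orbits, and splicing these into generic sequences, follows Parthasarathy (1961) and Sigmund (1974). Our refined limits record conditional information before passing to the limit, in the spirit of Young measures and of Hellwig (1996).

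## 2. Memoryless Sequences and Regret

This section fixes the setting and introduces the one-round quantities in which our results are stated.

### 2.1. Assumptions on Predictions, Outcomes, and Loss

Fix a loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ and a prediction $c\in\mathcal X$. The *gain* of $x$ over $c$ is

$$b(x,y)=\ell(c,y)-\ell(x,y).$$

Except in Section 3.3, we assume the following.

A1. The set $\mathcal X\subseteq\mathbb R^d$ is convex and locally compact, for instance open or closed.

A2. The space $\mathcal Y$ is a complete separable metric space.

A3. The loss is Borel, and $\ell(\cdot,y)$ is lower semicontinuous for each $y$.

By A1 we may write $\mathcal X$ as a union of compact convex sets $K_1\subseteq K_2\subseteq\cdots$ containing $c$, each a neighborhood in $\mathcal X$ of its predecessor.

A4. There are a continuous $w:\mathcal Y\to[1,\infty)$ and constants $M_1\le M_2\le\cdots$ such that $|b(x,y)|\le M_r\,w(y)$ for $x\in K_r$.

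If $\mathcal Y$ is a closed subset of a Euclidean space, A4 holds whenever $b$ is bounded on compact sets. Take $w(y)=\theta(\|y\|)$, where $\theta\ge1$ is continuous and nondecreasing, with $\theta(s-1)\ge\sup\{|b(x,y)|:x\in K_s,\ \|y\|\le s\}$ for $s=1,2,\dots$. Thus A1–A4 include the setting of Frongillo and Nobel.

### 2.2. Memoryless Sequences

Write $y_i^j=(y_i,\dots,y_j)$. Let $\mathcal C_k$ consist of the continuous functions from $\mathcal Y^k$ into some $K_r$. Given $\mathbf y\in\mathcal Y^{\mathbb N}$ and any function $g:\mathcal Y^k\to\mathcal X$, put

$$G_n(g)=\frac1n\sum_{i=k+1}^n b\big(g(y_{i-k}^{i-1}),y_i\big).$$

**Definition 1** *The* regret *of $c$ on $\mathbf y$ is*

$$R(\mathbf y)=\sup_{k\ge1}\ \sup_{g\in\mathcal C_k}\ \limsup_{n\to\infty}G_n(g)\in[0,\infty].$$

*The sequence is* memoryless *(for $\ell$ and $c$) if $R(\mathbf y)=0$.*

When $\mathbf y$ lies in a compact set $T$, this is the definition of Frongillo and Nobel. Indeed, any continuous $g$ is unchanged on $T^k$ by nearest-point projection onto a large enough $K_r$. By Tietze's theorem and the same projection, $R(\mathbf y)$ is also unchanged if $\mathcal Y$ is replaced by $T$.

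**Definition 2** *A sequence $\mathbf y$ is* tame *if for each $\epsilon>0$ there is a compact $T\subseteq\mathcal Y$ with*

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n w(y_i)\,\mathbb 1\{y_i\notin T\}\le\epsilon .$$

Sequences in a compact set are tame. By the ergodic theorem, so is almost every path of a stationary process with $\mathbb Ew(Y_1)<\infty$.

### 2.3. Elicitation and One-Round Regret

Let $\mathcal Q$ be the set of Borel probability measures on $\mathcal Y$ that integrate $w$. We write $P_j\to P$ when $P_j$ converges weakly to $P$ and $\int w\,dP_j\to\int w\,dP$. Equivalently, $\int f\,dP_j\to\int f\,dP$ for all continuous $f$ with $f/w$ bounded. This topology is separable and metrizable, and countably many such $f$ determine convergence.

The loss *elicits* the property $\Gamma(Q)=\operatorname{argmax}_x\int b(x,y)\,dQ(y)$. This is the set of minimizers of expected loss whenever $\ell(c,\cdot)$ is integrable. Let $b^*$ be the smallest upper semicontinuous function on $\mathcal X\times\mathcal Y$ with $b^*\ge b$. It satisfies $|b^*(x,y)|\le M_{r+1}w(y)$ for $x\in K_r$.

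**Definition 3** *For $Q\in\mathcal Q$ let*

$$\rho_r(Q)=\sup_{x\in K_r}\int b(x,y)\,dQ(y),$$

$$\underline\rho_r(Q)=\inf\Big\{\liminf_j\rho_r(P_j):\ P_j\to Q,\ \text{each }P_j\text{ finitely supported}\Big\}.$$

*The* lower regret, regret, *and* upper regret *of $c$ at $Q$ are*

$$\underline\rho(Q)=\sup_r\underline\rho_r(Q),\qquad \rho(Q)=\sup_r\rho_r(Q),\qquad \overline\rho(Q)=\sup_{x\in\mathcal X}\int b^*(x,y)\,dQ(y).$$

Note that $c\in\Gamma(Q)$ if and only if $\rho(Q)=0$.

**Lemma 4** *Each $\underline\rho_r$ is finite, convex, and lower semicontinuous. Moreover $0\le\underline\rho\le\rho\le\overline\rho$.*

**Proof** Fix $Q$, $r$, and $\epsilon>0$. For $x\in K_r$ let

$$b_{x,\delta}(y)=\sup\{b(x',y):x'\in K_r,\ \|x'-x\|<\delta\}.$$

This function is universally measurable, since $b$ is Borel. By A3 it decreases to $b(x,y)$ as $\delta\downarrow0$, so its $Q$-integral is at most $\rho_r(Q)+\epsilon$ for some $\delta=\delta(x)$. Finitely many of the corresponding balls cover $K_r$. By the strong law, the empirical measures $P_j$ of an i.i.d. sample from $Q$ almost surely satisfy $P_j\to Q$ and $\limsup_j\rho_r(P_j)\le\rho_r(Q)+\epsilon$. Hence $\underline\rho_r\le\rho_r<\infty$.

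The other inequalities follow from $b(c,\cdot)=0$ and $b\le b^*$. A diagonal argument shows that $\underline\rho_r$ is lower semicontinuous, and that $\rho_r(P_j)\to\underline\rho_r(Q)$ for some finitely supported $P_j\to Q$. Mixing two such sequences proves convexity, because $\rho_r$ is convex. ■

## 3. A Stability Property

Under a discontinuous loss, an arbitrarily small change in a prediction can have a large effect, and the best change may depend on the time horizon. We show that such changes are already accounted for by $R(\mathbf y)$. We first collect some facts about weak convergence.

### 3.1. Weak Limits and Continuous Rules

Let $\mathbf y$ be tame. Let $\mu_{n,m}$ assign mass $1/n$ to each of the windows $y_i^{i+m-1}$, $1\le i\le n$. For fixed $m$ these measures are tight, so every subsequence has a weakly convergent subsequence. A *weak limit* of $\mathbf y$ is a vector $(Y_1,\dots,Y_m)$ whose law arises in this way. It is stationary, and $\mathbb Ew(Y_1)<\infty$. We call $\mathbf y$ *generic* for a stationary process $\mathbf Y$ if it is tame and $\mu_{n,m}\Rightarrow Y_1^m$ for all $m$.

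Call $f:\mathcal Y^m\to\mathbb R$ *dominated* if $|f(u)|\le Mw(u_m)$ for some $M$. Tameness makes such functions uniformly integrable. So if $\mu_{n_j,m}\Rightarrow Y_1^m$ and $f$ is dominated and upper semicontinuous, the portmanteau theorem gives

$$\limsup_j\int f\,d\mu_{n_j,m}\le\mathbb Ef(Y_1^m). \tag{1}$$

The integrals converge to $\mathbb Ef(Y_1^m)$ if $f$ is dominated, Borel, and almost surely continuous at $Y_1^m$. Tameness also implies

$$\omega(\epsilon):=\limsup_{n\to\infty}\ \max_{I\subseteq\{1,\dots,n\},\ |I|\le\epsilon n}\ \frac1n\sum_{i\in I}w(y_i)\ \longrightarrow\ 0\quad\text{as }\epsilon\downarrow0. \tag{2}$$

In particular, a bounded number of terms can be added to or removed from our averages without affecting limits.

Conditional expectations are always computed from a fixed regular conditional distribution. We write $Y_{k+1}\mid Y_1^k$ for the conditional law itself.

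**Lemma 5** *Let $\mathcal V$ be Polish, let $W:\mathcal V\to[1,\infty)$ be continuous, and let $F:\mathcal X\times\mathcal V\to\mathbb R$ be upper semicontinuous, with $F/W$ bounded on each $K_r\times\mathcal V$. If $(U,V)$ is a random element of $\mathcal Y^k\times\mathcal V$ and $\mathbb EW(V)<\infty$, then*

$$\sup_{g\in\mathcal C_k}\mathbb EF(g(U),V)=\mathbb E\sup_{x\in\mathcal X}\mathbb E[F(x,V)\mid U].$$

**Proof** Topologize the laws $P$ on $\mathcal V$ that integrate $W$ as we did $\mathcal Q$. Then $(x,P)\mapsto\int F(x,\cdot)\,dP$ is upper semicontinuous. An upper semicontinuous function on the product of a compact metric space and a metrizable space has an upper semicontinuous maximum over the first factor, attained by a Borel selector (Bertsekas and Shreve, 1978, Proposition 7.33). Thus the right side is well defined, and it is clearly at least the left side.

The selector also gives a Borel $g_0:\mathcal Y^k\to K_r$ with

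$$\mathbb EF(g_0(U),V)=\mathbb E\max_{x\in K_r}\mathbb E[F(x,V)\mid U].$$

Lusin's and Tietze's theorems, followed by projection onto $K_r$, give continuous $g:\mathcal Y^k\to K_r$ with $\mathbb P(g(U)\ne g_0(U))$ arbitrarily small. Since $W(V)$ is integrable, the expectation changes arbitrarily little. Let $r\to\infty$ and use monotone convergence. ■

With $F=b^*$, the first part of the proof shows that $\overline\rho$ is Borel.

### 3.2. Perturbations Chosen in Hindsight

**Lemma 6 (Stability)** *Let $\mathbf y$ be tame and let $g:\mathcal Y^k\to K_r$ be continuous. Let $g_j:\mathcal Y^k\to K_r$ be arbitrary functions converging uniformly to $g$, and let $n_j\to\infty$. Then*

$$\limsup_j G_{n_j}(g_j)\le R(\mathbf y).$$

**Proof** Passing to a subsequence, assume that $G_{n_j}(g_j)$ converges to its limit superior $\gamma$. Fix $\epsilon>0$ and an integer $m\ge\max(k,1/\epsilon)$. Regard $g$ and $g_j$ as functions on $\mathcal Y^m$ that use only the last $k$ coordinates, and put $u_i=y_{i-m}^{i-1}$ for $i>m$. Passing to a further subsequence, assume $\mu_{n_j,m}\Rightarrow\nu$.

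The one-dimensional marginals of $\nu$ coincide. Choose a finite $A\subseteq\mathcal Y$ such that the atoms of this marginal outside $A$ have total mass less than $\epsilon/m$. A union bound over coordinates gives

$$\nu(F)<\epsilon\quad\text{for every countable }F\subseteq\mathcal Y^m\setminus A^m. \tag{3}$$

We construct indices $j_1<j_2<\cdots$, finite sets $F_s$, and closed sets $D_s\supseteq F_s$. The $D_s$ will be disjoint from one another and from $A^m$, and will satisfy $\nu(D_s\setminus F_s)\le\epsilon2^{-s}$.

At stage $s$, the set $V_s=\bigcup_{t<s}D_t$ is closed, and $\nu(V_s)<2\epsilon$ by (3). By the portmanteau theorem, we can choose $j_s$ beyond the earlier indices so that

$$\mu_{n_{j_s},m}(V_s)<2\epsilon,\qquad \sup_u\|g_{j_s}(u)-g(u)\|\le2^{-s}. \tag{4}$$

Let $F_s=\{u_i:m<i\le n_{j_s}\}\setminus(A^m\cup V_s)$. Around each $u\in F_s$ take a closed ball $B_u$ of positive radius, and let $D_s$ be their union. Choose the radii so small that the balls are disjoint and miss $A^m\cup V_s$, that $\|g-g(u)\|\le2^{-s}$ on $B_u$, and that $\nu(D_s\setminus F_s)\le\epsilon2^{-s}$. This completes the stage.

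Let $\phi_u:\mathcal Y^m\to[0,1]$ be continuous, equal to $1$ at $u$, and zero outside $B_u$. Define

$$h(v)=g(v)+\sum_{s\ge1}\sum_{u\in F_s}\phi_u(v)\big(g_{j_s}(u)-g(v)\big).$$

The $s$th term is continuous with norm at most $2^{1-s}$, so $h$ is continuous. At most one $\phi_u$ is nonzero at any point, so $h$ takes values in the convex set $K_r$. Moreover $h=g$ on $A^m$, and $h=g_{j_s}$ on $F_s$.

Now put $n=n_{j_s}$ and compare $h$ with $g_{j_s}$ at the times $m<i\le n$. There are four cases.

1. If $u_i\in F_s$, the predictions agree.
2. If $u_i\in A^m$ and $y_i\in A$, then $h(u_i)=g(u_i)$. The pair $(u_i,y_i)$ lies in a fixed finite set. By A3, for all large $s$, the gain of $h$ at every such time is at least that of $g_{j_s}$ minus $\epsilon$.
3. Times with $u_i\in A^m$ and $y_i\notin A$ are more than $m$ apart, because $y_i$ belongs to the next $m$ windows. There are at most $n/m\le\epsilon n$ of them.
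4. By (4), there are at most $2\epsilon n$ times with $u_i\in V_s$.

Therefore

$$R(\mathbf y)\ge\limsup_sG_{n_{j_s}}(h)\ge\gamma-\epsilon-2M_r\,\omega(3\epsilon).$$

Let $\epsilon\downarrow0$ and apply (2). ■

### 3.3. A Counterexample Without Semicontinuity

The semicontinuity in A3 cannot be deleted.

**Example.** Let $\mathcal X=\mathcal Y=[0,1]$, $c=1$, and $\ell=-b$, where $b(1,y)=0$ and $b(0,y)=-1$. For $0<x<1$, let $b(x,y)=-1$ if $0<y<x$, and $b(x,y)=1$ otherwise. Put $y_i=0$ when $\lfloor\sqrt i\rfloor$ is even, and $y_i=1/i$ when it is odd. Each kind of time has density $1/2$, and windows containing both kinds have density zero.

For continuous $g$, the predictions converge to $x_0=g(0,\dots,0)$. Outside a set of density zero, the gains at the two kinds of time are:

- $-1$ and at most $1$, if $x_0=0$;
- $1$ and $-1$, if $0<x_0<1$;
- $0$ and at most $0$, if $x_0=1$.

Thus $R(\mathbf y)=0$, although the constants $g_j=1/(j+1)$ have $G_j(g_j)\to1$. Here $\underline\rho=\rho=\overline\rho\equiv1$, so Theorems 7 and 8 below also fail for this loss.

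## 4. What Weak Limits Determine

We now find the least and greatest regret compatible with a given limit process, and deduce the criterion for (E).

### 4.1. Principal Result

**Theorem 7** *Assume A1–A4. Every tame sequence $\mathbf y$ satisfies*

$$\sup\ \mathbb E\,\underline\rho(Y_{k+1}\mid Y_1^k)\ \le\ R(\mathbf y)\ \le\ \sup\ \mathbb E\,\overline\rho(Y_{k+1}\mid Y_1^k), \tag{5}$$

*where the suprema run over all $k\ge1$ and all weak limits $(Y_1,\dots,Y_{k+1})$ of $\mathbf y$. For every stationary process $\mathbf Y$ with $\mathbb Ew(Y_1)<\infty$, each of the two inequalities is an equality for some sequence generic for $\mathbf Y$.*

**Proof** The extremal sequences are constructed in Appendix A. Here we prove (5).

For the upper bound, fix $g\in\mathcal C_k$. Take a subsequence along which $G_n(g)$ tends to its limit superior and $\mu_{n,k+1}\Rightarrow Y_1^{k+1}$. By (1),

$$\limsup_nG_n(g)\le\mathbb E\,b^*(g(Y_1^k),Y_{k+1})\le\mathbb E\,\overline\rho(Y_{k+1}\mid Y_1^k).$$

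For the lower bound, suppose $\mu_{n_j,k+1}\Rightarrow(U,Y)$, where $U=Y_1^k$ and $Y=Y_{k+1}$. Fix $r$ and a finite Borel partition $\mathcal B$ of $\mathcal Y^k$ whose cell boundaries are null for the law of $U$. Let $B_1,\dots,B_N$ be the cells of positive probability, and let $P_t$ be the law of $Y$ given $U\in B_t$.

For large $j$, let $P_{j,t}$ be the corresponding conditional law under $\mu_{n_j,k+1}$. It is finitely supported, and $P_{j,t}\to P_t$ by the remark after (1). By A3 some $x_{j,t}\in K_r$ attains $\rho_r(P_{j,t})$. Pass to a subsequence along which $x_{j,t}$ converges for each $t$.

Given $\epsilon>0$, choose $\delta>0$ so that $U$ lies in the open set $\bigcup_t\{u:\operatorname{dist}(u,B_t^c)>\delta\}$ with probability greater than $1-\epsilon$. Define

$$g_j(u)=c+\sum_{t=1}^N\min\{1,\operatorname{dist}(u,B_t^c)/\delta\}\,(x_{j,t}-c).$$

These functions take values in $K_r$ and converge uniformly to a continuous function. For large $j$, all but a fraction $\epsilon$ of the first $n_j$ windows lie in some $B_t$ and receive the prediction $x_{j,t}$. Lemma 6 and the definition of $\underline\rho_r$ give

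$$R(\mathbf y)\ge\limsup_jG_{n_j}(g_j)\ge\sum_t\mathbb P(U\in B_t)\,\underline\rho_r(P_t)-2M_r\,\omega(\epsilon).$$

Letting $\epsilon\downarrow0$, we get $R(\mathbf y)\ge\mathbb E\,\underline\rho_r(Y\mid\mathcal B)$, where the conditioning is on the cell containing $U$.

The space $\mathcal Y^k$ has a countable base of balls with null boundaries. Let $\mathcal B_l$ be the partition generated by the first $l$ of them. Martingale convergence, applied to countably many test functions, shows that $(Y\mid\mathcal B_l)\to(Y\mid U)$ in $\mathcal Q$ with probability one. By Lemma 4 and Fatou's lemma, $R(\mathbf y)\ge\mathbb E\,\underline\rho_r(Y\mid U)$. Monotone convergence in $r$ completes the proof. ■

### 4.2. When the Elicited Property Characterizes Memorylessness

**Theorem 8** *Assume A1–A4.*

*(a) Every tame memoryless sequence satisfies (E) if and only if $\underline\rho(Q)=0$ implies $\rho(Q)=0$ for all $Q\in\mathcal Q$.*

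*(b) Every tame sequence satisfying (E) is memoryless if and only if $\rho(Q)=0$ implies $\overline\rho(Q)=0$ for all $Q\in\mathcal Q$.*

*Hence (E) characterizes the tame memoryless sequences if and only if*

$$\{Q:\underline\rho(Q)=0\}=\{Q:\overline\rho(Q)=0\}. \tag{6}$$

*If (6) fails, there are two sequences generic for the same i.i.d. process, exactly one of which is memoryless.*

**Proof** Condition (E) says that $\rho(Y_{k+1}\mid Y_1^k)=0$ almost surely in every weak limit. So the one-round conditions in (a) and (b) are sufficient, by (5).

Theorem 7, applied to the i.i.d. process with marginal $Q$, gives generic sequences with regrets $\underline\rho(Q)$ and $\overline\rho(Q)$. Each satisfies (E) exactly when $\rho(Q)=0$. This proves necessity in (a) and (b). The remaining claims follow from the same two sequences and the inequalities of Lemma 4. ■

To obtain the criterion for bounded sequences alone, replace $\mathcal Y$ by each of its compact subsets in turn.

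**Example.** Both directions can fail. On $\mathcal X=\mathcal Y=\mathbb R$, take $c=0$ and the modal interval loss $\ell(x,y)=\mathbb 1\{|x-y|>1\}$. The point mass at $1$ has $\rho=0$ and $\overline\rho=1$. The uniform law on $\{0,3,5\}$ has $\rho=1/3$, while moving its last atom to $5+1/j$ shows that $\underline\rho=0$.

**Example.** Condition (6) does not require continuity. Take $c=0$, $w(y)=1+|y|$, and $\ell(x,y)=(x-y)^2+x^2\,\mathbb 1\{y\text{ is rational}\}$. Then $2xy-2x^2\le b\le b^*\le2xy-x^2$. Both sets in (6) therefore consist of the laws with mean zero.

### 4.3. Continuous Losses and Unbounded Sequences

**Corollary 9** *Assume A1–A4. Suppose that $b$ is jointly upper semicontinuous and is continuous in $y$, as holds for every continuous loss. Then every tame sequence satisfies*

$$R(\mathbf y)=\sup\ \mathbb E\,\rho(Y_{k+1}\mid Y_1^k),$$

*with the supremum as in (5). In particular, it is memoryless if and only if (E) holds.*

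**Proof** We have $b^*=b$, so $\overline\rho=\rho$. Each $\rho_r$ is a supremum of continuous functions on $\mathcal Q$, so $\underline\rho_r\ge\rho_r$. Apply Lemma 4 and Theorem 7. ■

This contains Theorems 9 and 10 and Propositions 17 and 18 of Frongillo and Nobel (2020). It also shows that the kink-avoidance hypothesis of their Theorem 10 is unnecessary.

**Quantiles.** For the pinball loss at level $\alpha$ we may take $w=1$. Any real sequence with tight empirical measures is then memoryless exactly when its weak limits satisfy

$$\mathbb P(Y_{k+1}<c\mid Y_1^k)\le\alpha\le\mathbb P(Y_{k+1}\le c\mid Y_1^k)\quad\text{wp1}.$$

No moment condition is needed, and atoms at $c$ are allowed.

**Means.** For a Bregman divergence the gain is affine in $y$, so we may take $w(y)=1+\|y\|$. For squared loss on $\mathbb R^d$, every sequence with uniformly integrable first moments satisfies

$$R(\mathbf y)=\sup\ \mathbb E\,\big\|\mathbb E[Y_{k+1}\mid Y_1^k]-c\big\|^2 .$$

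Bounded first moments would not suffice. If $y_i=\sqrt i$ at perfect squares and $y_i=0$ elsewhere, all weak limits vanish, yet the constant $1/2$ has average gain $1/4$ over $c=0$.

## 5. Extension to Losses That Fail the Criterion

When (6) fails, no condition on weak limits characterizes memorylessness. We recover a characterization by recording, before taking limits, the average gain of each prediction after each exact window.

Fix a countable base $\mathcal O$ of $\mathcal X$, consisting of nonempty relatively open sets each contained in some $K_r$. Let $\mathcal V$ be the set of pairs $(W,\beta)\in[1,\infty)\times\mathbb R^{\mathcal O}$ such that, for all $r$ and $O\in\mathcal O$,

$$\beta_O\le M_rW\ \text{ if }O\subseteq K_r,\qquad \beta_O\ge-M_rW\ \text{ if }O\cap K_r\ne\emptyset .$$

In the product topology $\mathcal V$ is Polish, and the sets $\{W\le L\}$ are compact. Put $\beta(x)=\inf_{O\ni x}\beta_O$. This is upper semicontinuous in $(x,\beta)$, and $|\beta(x)|\le M_{r+1}W$ for $x\in K_r$.

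The *profile* of a finitely supported law $P$ is the point of $\mathcal V$ given by

$$W=\int w\,dP,\qquad \beta_O=\sup_{x\in O}\int b(x,y)\,dP(y).$$

By A3, a profile satisfies $\beta(x)=\int b(x,y)\,dP(y)$.

Let $P_{n,u}$ be the law of the last coordinate under $\mu_{n,k+1}$, given that the first $k$ coordinates equal $u$. Draw $u$ from $\mu_{n,k}$, and let $\lambda_{n,k}$ be the joint law of $u$ and the profile of $P_{n,u}$. If $\mathbf y$ is tame, then $W$ is uniformly integrable under these laws, since it is a conditional expectation of $w$. The laws are therefore tight. We call their subsequential weak limits $(U,W,\beta)$ the *refined limits* of $\mathbf y$.

**Theorem 10** *Assume A1–A4. Every tame sequence satisfies*

$$R(\mathbf y)=\sup\ \mathbb E\sup_{x\in\mathcal X}\mathbb E[\beta(x)\mid U],$$

*where the outer supremum runs over all $k\ge1$ and all refined limits. In particular, $\mathbf y$ is memoryless if and only if, in every refined limit, $\sup_x\mathbb E[\beta(x)\mid U]=0$ with probability one.*

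**Proof** By Lemma 5, the right side is the supremum of $\mathbb E\beta(g(U))$ over $k$, $g\in\mathcal C_k$, and refined limits. For fixed $k$ and $r$, uniformly over all functions $g:\mathcal Y^k\to K_r$,

$$G_n(g)=\int\beta(g(u))\,d\lambda_{n,k}+o(1). \tag{7}$$

For continuous $g$ the integrand is upper semicontinuous and uniformly integrable. Passing to a subsequence as in Theorem 7, we find a refined limit with $\limsup_nG_n(g)\le\mathbb E\beta(g(U))$.

Conversely, fix a refined limit and a continuous $g:\mathcal Y^k\to K_r$. For each $j$, cover $K_r$ by a finite family $\mathcal O_j\subseteq\mathcal O$ of subsets of $K_{r+1}$ with diameter less than $1/j$. Let

$$H_j(u,\beta)=\max\{\beta_O:O\in\mathcal O_j,\ g(u)\in O\}.$$

This function is lower semicontinuous, is at least $\beta(g(u))$, and has absolute value at most $M_{r+1}W$. By the portmanteau theorem there is $n_j\ge j$ with

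$$\int H_j\,d\lambda_{n_j,k}\ge\mathbb E\beta(g(U))-1/j .$$

Under $\lambda_{n_j,k}$ the profile is a function of $u$. For each $u$ in the support, we may thus choose $g_j(u)$ in a maximizing set $O$ so that $\beta(g_j(u))\ge H_j(u,\beta)-1/j$. Put $g_j=g$ elsewhere. Then $g_j\to g$ uniformly, with values in $K_{r+1}$. Equation (7) and Lemma 6 give $R(\mathbf y)\ge\mathbb E\beta(g(U))$.

Finally, profiles satisfy the closed conditions $\beta_O\ge0$ for $O\ni c$. Hence $\beta(c)\ge0$ almost surely in every refined limit, which gives the last assertion. ■

## 6. Application to Prediction Markets with Fees

Consider repeated runs of a cost-function market (Abernethy et al., 2013), each opened at the state $q$. The cost function $C:\mathbb R^d\to\mathbb R$ is convex and differentiable. A trader who buys the bundle $x$ and pays a fee $\varphi(x)$ loses

$$\ell(x,y)=C(q+x)-C(q)-\langle x,y\rangle+\varphi(x)$$

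when the securities pay $y$. Take $c=0$ and $w(y)=1+\|y\|$. If $\varphi(0)=0$, then $R(\mathbf y)$ is the best profit per run among continuous finite-window traders. Frongillo and Nobel treat bounded payoffs without fees.

**Corollary 11** *Let the payoff sequence be tame, and let $\kappa\ge0$. In each weak limit write $m_k=\mathbb E[Y_{k+1}\mid Y_1^k]$.*

*(a) With the proportional fee $\varphi(x)=\kappa\|x\|_1$, we have $R(\mathbf y)=0$ if and only if $\|m_k-\nabla C(q)\|_\infty\le\kappa$ wp1 in every weak limit.*

*(b) With the flat fee $\varphi(x)=\kappa\,\mathbb 1\{x\ne0\}$, we have $R(\mathbf y)=\sup\mathbb E\,(D(m_k)-\kappa)_+$, where $D(m)=\sup_x\{\langle x,m\rangle-C(q+x)+C(q)\}$.*

**Proof** Both fees are lower semicontinuous, so Corollary 9 applies. Let $Q$ have mean $m$. In (a), zero minimizes the convex expected loss exactly when $m-\nabla C(q)\in[-\kappa,\kappa]^d$. In (b), comparing $x=0$ with $x\ne0$ gives $\rho(Q)=(D(m)-\kappa)_+$. ■

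## 7. Discussion and Future Work

Under A1–A4, the elicited property characterizes memorylessness through (E) whenever any condition on weak limits does, and (6) says when this happens. Refined limits cover the remaining losses.

Our examples show that neither semicontinuity nor tameness can simply be removed, and we do not know the right characterization without them. Convexity of $\mathcal X$ was used to interpolate between predictions. It would be useful to treat disconnected prediction spaces, where continuous rules are much more constrained.

## Appendix A. Sequences Attaining the Bounds

Fix a stationary process $\mathbf Y$ with $\mathbb Ew(Y_1)<\infty$, and put

$$\underline R=\sup_k\mathbb E\,\underline\rho(Y_{k+1}\mid Y_1^k),\qquad \overline R=\sup_k\mathbb E\,\overline\rho(Y_{k+1}\mid Y_1^k).$$

By (5), it suffices to find one generic sequence with $R\le\underline R$ and one with $R\ge\overline R$.

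### A.1. Periodic Approximation

For $f$ on $\mathcal Y^m$, write $\mathbb Ef(\mathbf Y)=\mathbb Ef(Y_1^m)$ and $A_n(f,\mathbf z)=n^{-1}\sum_{i=m}^nf(z_{i-m+1}^i)$. For a periodic sequence $\mathbf p$, write $\mathbf p(f)=\lim_nA_n(f,\mathbf p)$. Put $b_g(u,y)=b(g(u),y)$ and $b_g^*(u,y)=b^*(g(u),y)$.

Let $f_1=w$. Let $f_2,f_3,\dots$ be bounded Lipschitz functions that include a convergence-determining family on each $\mathcal Y^m$. If $A_n(f_l,\mathbf z)\to\mathbb Ef_l(\mathbf Y)$ for all $l$, then $\mathbf z$ is generic for $\mathbf Y$. Tameness holds because the finite measures $w\,d\mu_{n,1}$ then converge weakly and so are tight.

**Lemma 12** *Let $\mathbf Z$ be stationary with $\mathbb Ew(Z_1)<\infty$. Given $\epsilon>0$ and finitely many dominated Borel functions $f$, there is a periodic $\mathbf p$ with $|\mathbf p(f)-\mathbb Ef(\mathbf Z)|<\epsilon$ for each of them. If $\mathbf Z$ has a finite alphabet, $\mathbf p$ may be taken in that alphabet.*

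**Proof** Let $m$ bound the number of arguments of the functions, and let $M$ be a common domination constant. Use as a period the concatenation of $N$ independent copies of $Z_1^L$, where $L>m$. As $N\to\infty$, the contribution to $\mathbf p(f)$ of windows ending after the first $m$ positions of a copy converges almost surely to $(1-m/L)\mathbb Ef(\mathbf Z)$. The other windows contribute at most $Mm\,\mathbb Ew(Z_1)/L$ in absolute value in the limit. Take $L$ large, and then $N$ large. ■

**Lemma 13 (Splicing)** *Given periodic sequences $\mathbf p^1,\mathbf p^2,\dots$, there are integers $0=n_0<n_1<\cdots$ with $n_{j-1}/n_j\to0$ and the following property. Put $j(i)=j$ and $z_i=p_i^j$ on the $j$th stretch $n_{j-1}<i\le n_j$. Then every dominated $f$ satisfies*

$$A_n(f,\mathbf z)=\frac1n\sum_{i=1}^n\mathbf p^{j(i)}(f)+o(1).$$

**Proof** Let $S_j$ be the sum of $w$ over one period of $\mathbf p^j$, and choose $n_j\ge j(n_{j-1}+S_1+\dots+S_{j+1})$. Let $f$ have $m$ arguments and domination constant $M$. Consider the sum of $f$ over the windows ending in an initial segment of stretch $j$. It differs from the length of the segment times $\mathbf p^j(f)$ by at most $2M(m+1)S_j$, which accounts for the first $m$ windows and one incomplete period. For $n$ in stretch $j\ge2$, the total error divided by $n$ is at most $2M(m+1)/(j-1)$. ■

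### A.2. Attaining the Lower Bound

Fix $j$. We first construct a stationary process $\mathbf Z$ with a finite alphabet such that

$$|\mathbb Ef_l(\mathbf Z)-\mathbb Ef_l(\mathbf Y)|<1/j\quad(l\le j),\qquad \mathbb Eb_g(\mathbf Z)\le\underline R+1/j \tag{8}$$

for every function $g$ of finitely many outcomes with values in $K_j$.

Let $k$ bound the number of arguments of $f_1,\dots,f_j$, and let $0<\delta<1/j$. Take a finite Borel partition of $\mathcal Y$ with boundaries null for $Y_1$. Choose it so that all cells have diameter at most $\delta$, except possibly one of probability at most $\delta$. For each word $a$ of $k$ cells that $Y_1^k$ visits with probability $q_a>0$, let $Q_a$ be the law of $Y_{k+1}$ given this event.

Choose finitely supported $P_s\to Q_a$ with $\rho_j(P_s)\to\underline\rho_j(Q_a)$. Cell boundaries are $Q_a$-null, so $P_s(B)\to Q_a(B)$ and $\int_Bw\,dP_s\to\int_Bw\,dQ_a$ for each cell $B$. Hence the reweighted laws

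$$P_s'=\sum_{B:\,Q_a(B)>0}Q_a(B)\,P_s(\cdot\mid B)$$

are defined for large $s$ and satisfy $\int w\,d|P_s-P_s'|\to0$. By A4, taking $s$ large gives a finitely supported law $P^a$ that has the same cell probabilities as $Q_a$ and satisfies

$$\rho_j(P^a)\le\underline\rho_j(Q_a)+\delta,\qquad \Big|\int w\,dP^a-\int w\,dQ_a\Big|<\delta .$$

Let $(\xi_i)_{i\in\mathbb Z}$ be the stationary Markov chain of order $k$ whose $(k+1)$-blocks are distributed as the cells of $Y_1^{k+1}$. Given this chain, draw the $Z_i$ independently from $P^a(\cdot\mid\xi_i)$, where $a=\xi_{i-k}^{i-1}$. Then $\mathbf Z$ is stationary with a finite alphabet, and $Z_i$ lies in the cell $\xi_i$. The conditional law of $Z_i$ given its entire past is $P^a$, with $a=\xi_{i-k}^{i-1}$.

We can couple $Z_1^k$ and $Y_1^k$ so that they visit the same cells. Together with the bound on the integrals of $w$, this gives the first part of (8) for small $\delta$. For the second part,

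$$\mathbb Eb_g(\mathbf Z)\le\sum_aq_a\,\rho_j(P^a)\le\sum_aq_a\,\underline\rho_j(Q_a)+\delta\le\mathbb E\,\underline\rho_j(Y_{k+1}\mid Y_1^k)+\delta .$$

The last step is Jensen's inequality. To justify it, condition on the word $a$ and take independent copies $\Pi_1,\Pi_2,\dots$ of the random law $Y_{k+1}\mid Y_1^k$. Their averages converge almost surely to $Q_a$ in $\mathcal Q$. Lower semicontinuity, convexity, and the strong law give $\underline\rho_j(Q_a)\le\mathbb E\,\underline\rho_j(\Pi_1)$.

Now apply Lemma 12 to $f_1,\dots,f_j$ and to the indicators of all words of length at most $j+1$ in the alphabet of $\mathbf Z$. The gain is bounded on $K_j$ times this alphabet. We thus obtain a periodic $\mathbf p^j$ with $|\mathbf p^j(f_l)-\mathbb Ef_l(\mathbf Y)|<2/j$ for $l\le j$, and with $\mathbf p^j(b_g)\le\underline R+2/j$ for all $K_j$-valued $g$ of order at most $j$.

Splice the $\mathbf p^j$ by Lemma 13. The resulting sequence is generic for $\mathbf Y$. Each fixed $g\in\bigcup_k\mathcal C_k$ satisfies the last bound for all large $j$, so this sequence has regret at most $\underline R$. ■

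### A.3. Attaining the Upper Bound

By Lemma 5, $\overline R$ is the supremum of $\mathbb Eb_g^*(\mathbf Y)$ over $g\in\bigcup_k\mathcal C_k$. Choose a list $g^{(j)}\in\mathcal C_{k_j}$ with the same supremum, in which every term occurs infinitely often. By Lemma 12, choose a periodic $\mathbf p^j$ matching $\mathbf Y$ to within $1/j$ on $f_1,\dots,f_j$ and on $b^*_{g^{(j)}}$. Splice these into a generic sequence $\mathbf z$. For each $g$ in the list, Lemma 13 gives

$$A_{n_j}(b_g^*,\mathbf z)\to\mathbb Eb_g^*(\mathbf Y)\quad\text{along }J_g=\{j:g^{(j)}=g\}. \tag{9}$$

We now perturb $\mathbf z$. For $n_{j-1}+k_j<i\le n_j$, let $\hat x_i=g^{(j)}(z_{i-k_j}^{i-1})$, and call $i$ *marked* if $b^*(\hat x_i,z_i)>b(\hat x_i,z_i)$. At all other times put $y_i=z_i$, and put $x_i=\hat x_i$ where the latter is defined.

At a marked time there are pairs $(x',y')\to(\hat x_i,z_i)$ with $b(x',y')\to b^*(\hat x_i,z_i)$. By A3, eventually $y'\ne z_i$, so $y'$ eventually avoids any given finite set. We may therefore choose pairs $(x_i,y_i)$ at the marked times of stretch $j$ so that these $y_i$ differ from one another and from all entries of $\mathbf p^j$.

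The stretch is finite, and $w$ and $g^{(j)}$ are continuous. So we can also arrange that, wherever $x_i$ is defined in this stretch,

$$\operatorname{dist}(y_i,z_i)\le1/j,\qquad |w(y_i)-w(z_i)|\le1/j, \tag{10}$$

$$\|x_i-g^{(j)}(y_{i-k_j}^{i-1})\|\le1/j,\qquad b(x_i,y_i)\ge b^*(\hat x_i,z_i)-1/j. \tag{11}$$

By (10), $\mathbf y$ is generic for $\mathbf Y$.

Fix $g$ in the list, of order $k$ and with values in $K_r$. Fix $m\ge k$ and regard $g$ as a function on $\mathcal Y^m$. For $j\in J_g$, set $h_j(y_{i-m}^{i-1})=x_i$ whenever $n_{j-1}+m<i\le n_j$ and one of the times $i-m,\dots,i-1$ is marked. Put $h_j=g$ elsewhere. A marked value occurs only once in its stretch, so each window containing one also occurs only once there. Thus $h_j$ is well defined. By (11), $h_j\to g$ uniformly along $J_g$, and $h_j$ takes values in $K_{r+1}$ for large $j$.

For $n_{j-1}+m<i\le n_j$, the rule $h_j$ predicts $x_i$ unless $i$ is marked and none of the preceding $m$ times is marked. Such exceptional times are more than $m$ apart. Together with the first $n_{j-1}+m$ times, they number at most $2n_j/m$ for large $j$. Since $w(z_i)\le2w(y_i)$, relations (9) and (11) and Lemma 6 give

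$$R(\mathbf y)\ge\limsup_{j\in J_g}G_{n_j}(h_j)\ge\mathbb Eb_g^*(\mathbf Y)-3M_{r+1}\,\omega(2/m).$$

Let $m\to\infty$ and take the supremum over $g$. This gives $R(\mathbf y)\ge\overline R$ and completes the proof of Theorem 7. ■
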